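# Optimal control of a quasilinear elliptic equation with control in the principal part and pointwise state constraint: quantitative maximum principle for minimizing sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the uniformly elliptic equation $\operatorname{div}A(x,z,\nabla z,u)+a(x,z,u)=0$ in a bounded Lipschitz domain of dimension $n\ge2$, with an integral cost and a pointwise inequality constraint on the state. The coefficients and the cost integrand are measurable in $x$ and continuously differentiable in $(z,\nabla z)$, with natural growth. The function $a$ is nonincreasing in $z$, and the control set is an arbitrary compactum in $\mathbb R^m$. We prove that every $\epsilon$-optimal control satisfies a maximum principle with a measure multiplier, up to an integral residual that tends to zero with $\epsilon$ uniformly in the control and in the level of the constraint. This extends Sumin's maximum principle for minimizing approximate solutions to controls in the principal part. Under natural bounds on second derivatives the residual is $O(\epsilon^\kappa)$ for some $\kappa>0$. If in addition $A$ is affine in the gradient, it is $O(\sqrt\epsilon)$. Examples show that the exponent $1/2$ is optimal and that no single positive exponent serves all problems with nonlinear flux.

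**Keywords:** minimizing sequence, quasilinear elliptic equation, control in coefficients, pointwise state constraint, maximum principle, laminate, Morrey space.

## 1. Introduction

Pontryagin's principle for elliptic equations with pointwise state constraints is well developed when the control enters the lower-order terms (Bonnans and Casas, 1995, Casas and Yong, 1995, Li and Yong, 1995). Optimal controls need not exist, and Sumin (2000) therefore proved a maximum principle for every minimizing approximate solution (m.a.s.) in the sense of Warga (1972); see Sumin (2001) for boundary controls. In Theorem 4.1 of Sumin (2000) the principal part is linear, symmetric and independent of the control, and no rate is given for the residual. Quantitative conditions for nearly optimal controls of ordinary differential equations go back to Ekeland (1974) and Zhou (1995).

A second line of work admits controls in the principal part. The maximum condition then acquires an additional term of Weierstrass type (Lurie, 1993). Raitums (1984, 1986) treated quasilinear equations with nonconvex control sets and integral constraints. Casas (1992) considered state constraints when the control is a Lipschitz continuous coefficient. Lou and Yong (2009) used laminated variations for semilinear equations, and also discussed abstract state constraints by means of finite codimensionality. Wachsmuth (2024) treated linear equations with measurable coefficients, without state constraints. These are conditions for an exactly optimal control, which often fails to exist when a measurable principal coefficient is controlled.

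The present paper adds the following to these results.

First, we prove the maximum principle for m.a.s. with both a control in the principal part and a pointwise state constraint. We know of no earlier result of this kind. Under conditions (i)–(iv) of Section 2, the flux may be nonsymmetric, nonlinear in the state and its gradient, and merely measurable in $x$. The cost may depend on the gradient, and the dimension $n\ge2$ is arbitrary. The Hamiltonian now contains the product of the flux, known to lie in $L_r$ only for $r$ near $2$, and the adjoint gradient, known to lie in $L_\sigma$ only for $\sigma<n/(n-1)$. For $n\ge3$ even its integrability needs proof.

Second, we estimate the residual uniformly over all $\epsilon$-optimal controls. Under the second-order bounds (v) it is $O(\epsilon^\kappa)$, and $\kappa=1/2$ if the flux is also affine in the gradient. The latter case covers Sumin's equation when its data satisfy (v). Section 6 shows that $1/2$ cannot be increased and that the affinity assumption cannot be dropped.

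Third, we carry two of Sumin's conclusions over to the larger class of equations: the regular maximum principle holds at almost every level of the constraint at which the value is finite, and normality implies Lipschitz continuity of the value function.

Finally, the proof uses neither Ekeland's principle nor a discretization of the constraint. We use laminates, as Lou and Yong (2009) do, but keep their volume fraction $\theta$ positive. The main step is an expansion in $\theta$ that holds in the maximum norm, uniformly in the control. It rests on gradient estimates in Morrey spaces, a setting developed for nonsmooth elliptic problems by Griepentrog and Recke (2001), among others. The minimax theorem with $\theta=\sqrt\epsilon$ then gives the multipliers.

## 2. Problem statement

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with boundary $S$. Let $U\subset\mathbb R^m$ and $X\subset\overline\Omega$ be nonempty compact sets, and let $\mathcal D$ be the set of measurable maps $u:\Omega\to U$. For $q\in C(X)$ we study the problem

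$$I_0(u)\equiv\int_\Omega F(x,z[u],\nabla z[u],u)\,dx\to\inf,\qquad \Gamma_q[u]\equiv G(\cdot,z[u])-q\le0\ \text{ on }X,\qquad u\in\mathcal D.\tag{$P_q$}$$

Here $z[u]\in\mathring W^1_2(\Omega)\cap L_\infty(\Omega)$ is the weak solution of

$$\operatorname{div}A(x,z,\nabla z,u(x))+a(x,z,u(x))=0,\qquad z|_S=0.\tag{2.1}$$

The gradient variable is denoted by $p$. We make the following assumptions. Inequalities containing $N(M)$ are required for $|z|\le M$ and every $M>0$; all other arguments are unrestricted.

(i) The functions $A,a,F$ are continuously differentiable in $(z,p)$. They and these derivatives are measurable in $x$ and, for a.e. $x$, jointly continuous in the other variables. The functions $G,G_z$ are continuous on $X\times\mathbb R$.

(ii) For some $\nu,\mu>0$ and $k\in L_s(\Omega)$, $s>n/2$,
$$A_p\xi\cdot\xi\ge\nu|\xi|^2,\qquad |A_p|\le\mu,\qquad |A(x,z,0,u)|\le\mu,\qquad a_z\le0,$$
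$$|A_z|\le N(M)(1+|p|),\qquad |a|+|a_z|\le N(M)k(x).$$

(iii) For some $k_0\in L_1(\Omega)$, $k_0\ge1$,
$$|F|+|F_z|\le N(M)(k_0(x)+|p|^2),\qquad |F_p|\le N(M)(1+|p|).$$

(iv) $\Omega$ is a Lipschitz domain.

The next condition is used only to obtain rates.

(v) The functions $A,a,F,G$ are twice continuously differentiable in $(z,p)$, and
$$|A_{pp}|+|A_{zp}|+|F_{pp}|+|G_{zz}|\le N(M),\qquad |A_{zz}|+|F_{zp}|\le N(M)(1+|p|),$$
$$|a_{zz}|\le N(M)k(x),\qquad |F_{zz}|\le N(M)(k_0(x)+|p|^2).$$

For $\epsilon\ge0$ put $\mathcal D_q^\epsilon=\{u\in\mathcal D:\Gamma_q[u]\le\epsilon\text{ on }X\}$ and $\beta_\epsilon(q)=\inf_{\mathcal D^\epsilon_q}I_0$, with $\inf\emptyset=+\infty$. The value function is $\beta(q)=\lim_{\epsilon\to+0}\beta_\epsilon(q)\le\beta_0(q)$. If $\beta(q)<\infty$, an m.a.s. is a sequence $u^i$ such that

$$u^i\in\mathcal D_q^{\epsilon_i},\qquad I_0(u^i)\le\beta(q)+\epsilon_i,\qquad 0<\epsilon_i\to0.$$

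DEFINITION 2.1 *A control $u$ is $\epsilon$-optimal in Problem $(P_q)$ if $u\in\mathcal D_q^\epsilon$ and $I_0(u)\le\beta_0(q)+\epsilon$.*

Since $\beta\le\beta_0$, this notion covers the elements of an m.a.s., classical minimizing sequences and optimal controls.

We write $\|\cdot\|_r$, $|\cdot|^{(0)}$, $|\cdot|^{(\alpha)}$ for the norms of $L_r(\Omega)$, $C(\overline\Omega)$, $C^{(\alpha)}(\overline\Omega)$, and $|\lambda|$ for the total variation of a measure. The ball of radius $\rho$ about $x$ is $S_\rho(x)$. Constants $C$ do not depend on $q$, on the controls, or on the parameters $\epsilon,\theta$.

## 3. Auxiliary results

We may assume $n/2<s<n$. Put $\bar s=ns/(n-s)>n$ and $\sigma=\bar s/(\bar s-1)$. Note that $L_s(\Omega)$ is compactly embedded in $W_2^{-1}(\Omega)$. A measurable matrix function $B$ is called admissible if $B\xi\cdot\xi\ge\nu|\xi|^2$ and $|B|\le\mu$. Define

$$\|f\|_{r,\alpha}=\|f\|_r+\sup_{x\in\overline\Omega,\ 0<\rho\le\operatorname{diam}\Omega}\rho^{1-\alpha-n/2}\|f\|_{L_2(\Omega\cap S_\rho(x))}.$$

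The first lemma collects classical estimates.

LEMMA 3.1 *There are $r_0\in(2,\min\{4,\bar s\}]$ and $\alpha_0\in(0,1-n/\bar s]$, depending only on $n,\Omega,\nu,\mu,s$, with the following property. If $2\le r\le r_0$, $0<\alpha\le\alpha_0$ and $B$ is admissible, then the solution $w\in\mathring W_2^1(\Omega)$ of $\operatorname{div}(B\nabla w+f)+g=0$ satisfies*

$$\|\nabla w\|_{r,\alpha}+|w|^{(\alpha)}\le C(\|f\|_{r,\alpha}+\|g\|_s),\tag{3.1}$$

*with $C$ independent of $B,f,g$.*

Proof. Hölder's inequality gives $\|f\|_{r,\alpha}\le C\|f\|_{\bar s}$. The Newtonian potential represents $g$ as the divergence of a field with $L_{\bar s}$-norm at most $C\|g\|_s$. So we may take $g=0$. The bound $\|\nabla w\|_r\le C\|f\|_r$ for $r$ near $2$ is the theorem of Meyers (1963); see Gröger (1989) for Lipschitz domains.

Let $\Phi(w,\rho)$ be the integral of $|\nabla w|^2$ over $\Omega\cap S_\rho(x)$. We use the energy form of the interior and boundary De Giorgi–Nash estimates (Gilbarg and Trudinger, 1983, Sections 8.6–8.10, together with the Caccioppoli and Poincaré inequalities). It gives $\alpha_1,\rho_1>0$ such that

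$$\Phi(w_1,\rho)\le C(\rho/\rho')^{n-2+2\alpha_1}\Phi(w_1,\rho'),\qquad \rho\le\rho'\le\rho_1,$$

whenever $w_1\in\mathring W^1_2(\Omega)$ and $\operatorname{div}B\nabla w_1=0$ in $\Omega\cap S_{\rho'}(x)$. Take such a $w_1$ with $w-w_1\in\mathring W_2^1(\Omega\cap S_{\rho'}(x))$. The energy inequality for $w-w_1$ yields

$$\Phi(w,\rho)\le C(\rho/\rho')^{n-2+2\alpha_1}\Phi(w,\rho')+C\|f\|_{2,\alpha}^2(\rho')^{n-2+2\alpha}.$$

For $\alpha<\alpha_1$, the iteration lemma (Giaquinta, 1983, Ch. III, Lemma 2.1) gives $\Phi(w,\rho)\le C\|f\|^2_{2,\alpha}\rho^{n-2+2\alpha}$. Morrey's Dirichlet growth theorem, applied to $w$ extended by zero, gives the Hölder bound. ■

From now on $r=r_0$, $\alpha=\alpha_0$ and $\|\cdot\|_*=\|\cdot\|_{r,\alpha}$. Let $V\subset C^{(\alpha)}(\overline\Omega)$ be the Banach space of those $w\in\mathring W_2^1(\Omega)$ for which $\|w\|_V=\|\nabla w\|_*$ is finite. A bounded sequence in $V$ has a subsequence converging uniformly, and weakly in $W^1_2$, to an element of $V$ with the same bound.

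LEMMA 3.2 *Let $B$ be admissible, $c\ge0$ and $\|b\|_*+\|c\|_s\le K$. If $\|f\|_*+\|g\|_s<\infty$, the equation*

$$\operatorname{div}(B\nabla w+bw+f)-cw+g=0\tag{3.2}$$

*has exactly one solution in $V$. With $\eta=\alpha/(n-2+2\alpha)$ and $C=C(K)$,*

$$\|w\|_V+|w|^{(\alpha)}\le C(\|f\|_*+\|g\|_s),\tag{3.3}$$
$$\|\nabla w\|_2+|w|^{(0)}\le C(\|f\|_2^\eta\|f\|_*^{1-\eta}+\|g\|_s).\tag{3.4}$$

Proof. Let $(r',\alpha')$ be either $(r,\alpha)$ or $(2,\alpha/2)$. Let $w\in V$ be a solution, and take any $\delta>\|f\|_{r',\alpha'}+\|g\|_s$. By (3.1),

$$\|\nabla w\|_{r',\alpha'}+|w|^{(\alpha')}\le C(|w|^{(0)}+\delta).$$

To bound $|w|^{(0)}$ we use a logarithmic estimate known for noncoercive equations (Droniou, 2002). Test (3.2) with $w/(\delta(\delta+|w|))$. For $l=\log(1+|w|/\delta)$ this gives

$$\nu\|\nabla l\|_2^2\le(\|b\|_2+\|f\|_2/\delta)\|\nabla l\|_2+\|g\|_1/\delta.$$

Hence $\|l\|_2\le C$. If $|w|^{(0)}\ge\delta$, then $|w|^{(\alpha')}\le C|w|^{(0)}$. So $|w|\ge|w|^{(0)}/2$ on a ball of radius $1/C$, which lies in $\Omega$ because $w|_S=0$. Consequently $\log(1+|w|^{(0)}/(2\delta))\le C$. In all cases $|w|^{(0)}\le C\delta$.

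The first choice of exponents now gives (3.3) and uniqueness. The second gives (3.4), since $\|f\|_{2,\alpha/2}\le C\|f\|_2^\eta\|f\|_*^{1-\eta}$. Finally, (3.3) holds uniformly for the coefficients $(tb,tc)$, $0\le t\le1$. Existence follows from Lemma 3.1 by the method of continuity in $V$. ■

LEMMA 3.3 *For each $u\in\mathcal D$, problem (2.1) has a unique bounded weak solution, and $\|z[u]\|_V+|I_0(u)|\le C$.*

Proof. For a bounded solution write $A(x,z,\nabla z,u)=B\nabla z+A(x,z,0,u)$ with $B$ admissible. Let $z_0\in\mathring W_2^1(\Omega)$ solve

$$\operatorname{div}(B\nabla z_0+A(x,z,0,u))+a(x,0,u)=0.$$

By Lemma 3.1, $|z_0|\le M_0$, with $M_0$ depending only on the data. The function $\operatorname{div}B\nabla(z-z_0)=a(x,0,u)-a(x,z,u)$ is nonnegative where $z\ge0$ and nonpositive where $z\le0$. Testing with $(\pm(z-z_0)-M_0)_+$ gives $|z|\le2M_0$. Now (3.1) and (iii) give the stated bounds.

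Let $T$ denote truncation at the level $2M_0$. For $\zeta\in C(\overline\Omega)$ solve the strongly monotone Dirichlet problem

$$\operatorname{div}A(x,\zeta,\nabla z,u)+a(x,T\zeta,u)=0.$$

By (3.1) the solutions lie in a fixed ball of $V$. By strong monotonicity $\zeta\mapsto z$ is continuous into $W^1_2$, and hence into $C(\overline\Omega)$. Schauder's theorem gives a fixed point. The argument above shows that it satisfies $|z|\le2M_0$, so it solves (2.1).

The difference of two solutions satisfies (3.2) with $f=0$, $g=0$, where $B,b,-c$ are mean values of $A_p,A_z,a_z$. It therefore vanishes. ■

Fix $u\in\mathcal D$. Derivatives written without arguments are evaluated along $(x,z[u],\nabla z[u],u)$. By Lemmas 3.2 and 3.3, the equation

$$\operatorname{div}(A_p\nabla w+A_zw+f)+a_zw+g=0\tag{3.5}$$

has a unique solution $w[f,g]\in V$, and (3.3), (3.4) hold uniformly in $u$.

A *multiplier* is a pair $(\mu_0,\lambda)$ consisting of a number $\mu_0\ge0$ and a nonnegative Radon measure $\lambda$ on $X$. For a multiplier put

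$$\ell(w)=\mu_0\int_\Omega(F_zw+F_p\cdot\nabla w)\,dx+\int_XG_zw\,d\lambda.$$

LEMMA 3.4 *There is a unique $\psi\in\mathring W^1_\sigma(\Omega)$ such that, whenever $\|f\|_*+\|g\|_s<\infty$,*

$$\ell(w[f,g])=\int_\Omega(f\cdot\nabla\psi-g\psi)\,dx.\tag{3.6}$$

*The integral converges absolutely, and*

$$\int_\Omega(|f||\nabla\psi|+|g||\psi|)\,dx\le C(\mu_0+|\lambda|)(\|f\|_*+\|g\|_s).\tag{3.7}$$

Proof. We have $|\ell(w)|\le C(\mu_0+|\lambda|)(\|\nabla w\|_2+|w|^{(0)})$. For $f\in L_{\bar s}$, the number $\ell(w[f,g])$ depends only on $\operatorname{div}f+g\in W^{-1}_{\bar s}(\Omega)$. By (3.3) it defines a bounded functional on this space. Reflexivity gives a unique $\psi\in\mathring W^1_\sigma(\Omega)$ satisfying (3.6) for such $f$.

For general $f$ put $f_j=f\mathbf 1_{\{|f|\le j\}}$. Apply (3.6) to the data $|f_j|\nabla\psi/|\nabla\psi|$ and $-|g|\operatorname{sign}\psi$, with $0/0=0$. Then (3.3) and monotone convergence give (3.7). By (3.4), $\ell(w[f_j,g])\to\ell(w[f,g])$. Dominated convergence now gives (3.6) for $f$. ■

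Taking $f=-A_p\nabla\varphi-A_z\varphi$ and $g=-a_z\varphi$ with $\varphi\in C_0^\infty(\Omega)$, we see that $\psi$ solves the adjoint problem

$$\operatorname{div}(A_p^T\nabla\psi+\mu_0F_p)-A_z\cdot\nabla\psi+a_z\psi=\mu_0F_z+G_z\lambda,\qquad\psi|_S=0.\tag{3.8}$$

It is the solution by duality in the sense of Stampacchia (1965).

## 4. Maximum principle for $\epsilon$-optimal controls and for m.a.s.

Fix a control $u$ and a multiplier $(\mu_0,\lambda)$. Let $z=z[u]$, and let $\psi$ be given by Lemma 3.4. For $v\in U$ put

$$\mathcal H(x,p,v)=\psi(x)a(x,z(x),v)-\nabla\psi(x)\cdot A(x,z(x),p,v)-\mu_0F(x,z(x),p,v).$$

For a unit vector $e$, let $\tau$ be the root of the scalar equation

$$e\cdot[A(x,z,p+\tau e,v)-A(x,z,p,u(x))]=0.\tag{4.1}$$

The left-hand side has slope at least $\nu$ in $\tau$. Hence the root exists, is unique, and is measurable in $x$ and continuous in $(z,p,v,e)$. With $z=z(x)$ and $p=\nabla z(x)$ define

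$$\mathcal E(x,v,e)=\mathcal H(x,p+\tau e,v)-\mathcal H(x,p,u(x))-\tau\,e\cdot\mathcal H_p(x,p,u(x)),$$
$$\mathcal R(u;\mu_0,\lambda)=\int_\Omega\ \max_{v\in U,\ |e|=1}\mathcal E(x,v,e)\,dx.\tag{4.2}$$

The integrand is nonnegative, because $\mathcal E(x,u(x),e)=0$. It is integrable by (3.7), because $|\tau|\le C(1+|p|)$.

THEOREM 4.1 *Let (i)–(iv) hold. There is a bounded function $\gamma$ on $(0,1)$, independent of $q$, with $\gamma(\epsilon)\to0$ as $\epsilon\to0$ and with the following property. For every $q\in C(X)$, $\epsilon\in(0,1)$ and $\epsilon$-optimal control $u$ in Problem $(P_q)$, there is a multiplier with $\mu_0+|\lambda|=1$ such that*

$$\operatorname{supp}\lambda\subset\{x\in X:|\Gamma_q[u](x)|\le\sqrt\epsilon\},\qquad\int_X|\Gamma_q[u]|\,d\lambda\le\sqrt\epsilon\,\gamma(\epsilon),\tag{4.3}$$
$$\mathcal R(u;\mu_0,\lambda)\le\gamma(\epsilon).\tag{4.4}$$

*If (v) also holds, one can take $\gamma(\epsilon)=C\epsilon^\kappa$, where $\kappa>0$ depends only on $n,\Omega,\nu,\mu,s$. If (v) holds and $A$ is affine in $p$, one can take $\gamma(\epsilon)=C\sqrt\epsilon$.*

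COROLLARY 4.1 *Let (i)–(iv) hold, and let $u^i$ be $\epsilon_i$-optimal with $0<\epsilon_i\to0$; for instance, let $u^i$ be an m.a.s. Then (4.3), (4.4) hold for all large $i$ with normalized multipliers $(\mu_0^i,\lambda^i)$.*

*Moreover, along a subsequence $z[u^i]\to\bar z$ uniformly, and there is one multiplier, independent of $i$, such that*

$$\mu_0+|\lambda|=1,\qquad\operatorname{supp}\lambda\subset\{x\in X:G(x,\bar z(x))=q(x)\},\qquad\mathcal R(u^i;\mu_0,\lambda)\to0.$$

*In particular, an optimal control has such a multiplier with $\mathcal E(x,v,e)\le0$ for a.e. $x$ and all $v,e$.*

REMARK 4.1 If $A$ does not depend on $u$, then $\tau=0$ and $\mathcal E$ is the usual difference of Hamiltonians. Thus for $A=B(x)p$ and $F=F(x,z,u)$ we recover the maximum principle of Sumin (2000), Theorem 4.1. (The sign on the right of (3.8), which matches this Hamiltonian, is opposite to the one printed there.) For $A=B(x,u)p$ and $F=F(x,z,u)$, put $\widehat B=B(x,v)-B(x,u(x))$. Then

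$$\mathcal E=\mathcal H(x,\nabla z,v)-\mathcal H(x,\nabla z,u(x))+\frac{(e\cdot\widehat B\nabla z)(\nabla\psi\cdot\widehat Be)}{e\cdot B(x,v)e}.$$

For symmetric $B$ this is the expression of Lou and Yong (2009).

REMARK 4.2 The part of $\lambda$ on $S$ does not affect $\psi$, so the principle degenerates if the constraint is active on $X\cap S$. If $G(x,0)<q(x)$ on $X\cap S$, in particular if $X\subset\Omega$, then (4.3) places $\lambda$ inside $\Omega$ for small $\epsilon$.

Proof of Theorem 4.1. For the moment let $u\in\mathcal D$ be arbitrary. Let $\mathsf N$ be the set of variations $\mathsf n=(v,e)$, where $v\in\mathcal D$ and $e$ is a measurable field of unit vectors with finitely many values. Fix $\mathsf n$ and omit the argument $x$. Let $\tau(z,p)$ be the root of (4.1), and put

$$\Delta A(z,p)=A(z,p+\tau(z,p)e,v)-A(z,p,u),\qquad\Delta a(z)=a(z,v)-a(z,u).$$

Define $\Delta F$ in the same way as $\Delta A$. By construction $e\cdot\Delta A=0$. For bounded $z,z'$, condition (ii) gives

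$$\begin{gathered}|\tau(z,p)|+|\Delta A(z,p)|\le C(1+|p|),\\ |\tau(z',p')-\tau(z,p)|+|\Delta A(z',p')-\Delta A(z,p)|\le C\big(|p'-p|+(1+|p|)|z'-z|\big).\end{gathered}\tag{4.5}$$

We first insert the control $v$ in thin layers normal to $e$, with volume fraction $\theta$.

LEMMA 4.1 *For $\theta\in(0,1)$ there are controls $u_j\in\mathcal D$ and functions $z_\theta,p_\theta$ with $\|z_\theta\|_V+\|p_\theta\|_*\le C$ such that*

$$\begin{gathered}\nabla z_\theta=p_\theta+\theta\tau(z_\theta,p_\theta)e,\\ \operatorname{div}[A(z_\theta,p_\theta,u)+\theta\Delta A(z_\theta,p_\theta)]+a(z_\theta,u)+\theta\Delta a(z_\theta)=0.\end{gathered}\tag{4.6}$$

*Moreover, $z[u_j]\to z_\theta$ uniformly, and*

$$I_0(u_j)\to I_\theta\equiv\int_\Omega[F(z_\theta,p_\theta,u)+\theta\Delta F(z_\theta,p_\theta)]\,dx.$$

Proof. Let $\chi$ be the 1-periodic extension of the indicator of $[0,\theta)\subset[0,1)$. Put $\chi_j(x)=\chi(j\,x\cdot e(x))$, so that $\chi_j\to\theta$ weakly\* in $L_\infty$. Let $u_j=v$ where $\chi_j=1$, and $u_j=u$ elsewhere. By Lemma 3.3, a subsequence of $z_j=z[u_j]$ converges uniformly to some $z_\theta$ with $\|z_\theta\|_V\le C$.

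We need two facts. Let $e=e_i$ on the sets $E_i$ of a finite partition of $\Omega$.

(a) *For $t\in L_2$ there are $\varphi_j\in\mathring W^1_2(\Omega)$ such that $\varphi_j\to0$ and $\nabla\varphi_j-(\chi_j-\theta)te\to0$ in $L_2$.* Approximate $t\mathbf 1_{E_i}$ in $L_2$ by $t_i\in C_0^\infty(\Omega)$. Take $\sum_i j^{-1}\Sigma(j\,x\cdot e_i)t_i$, where $\Sigma$ is a periodic primitive of $\chi-\theta$, and use a diagonal argument.

(b) *If $b\in L_2$ and $b\cdot e=0$, then $\operatorname{div}((\chi_j-\theta)b)\to0$ in $W_2^{-1}$.* Approximate $b\mathbf 1_{E_i}$ in $L_2$ by smooth compactly supported fields $b_i\perp e_i$. Then

$$\operatorname{div}\big((\chi(j\,x\cdot e_i)-\theta)b_i\big)=(\chi(j\,x\cdot e_i)-\theta)\operatorname{div}b_i.$$

This tends to zero weakly in $L_2$, hence strongly in $W_2^{-1}$.

For $P\in\mathbb R^n$ set $P_0=P-\theta te$ and $P_1=P+(1-\theta)te$, where $t=t(x,P)$ is determined by

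$$e\cdot(A_1-A_0)=0,\qquad A_0=A(z_\theta,P_0,u),\quad A_1=A(z_\theta,P_1,v).$$

The left-hand side again has slope at least $\nu$ in $t$. So $t$ is Lipschitz in $P$ and $|t|\le C(1+|P|)$. Put $A^\theta(x,P)=(1-\theta)A_0+\theta A_1$. We have $A_1-A_0\perp e$ and $P_1-P_0\parallel e$. Therefore the increments corresponding to two values of $P$ satisfy

$$\delta A^\theta\cdot\delta P=(1-\theta)\,\delta A_0\cdot\delta P_0+\theta\,\delta A_1\cdot\delta P_1\ge\nu|\delta P|^2.$$

Thus $A^\theta$ is Lipschitz and strongly monotone, and some $\zeta\in\mathring W^1_2(\Omega)$ solves

$$\operatorname{div}A^\theta(x,\nabla\zeta)+a(z_\theta,u)+\theta\Delta a(z_\theta)=0.$$

Put $t=t(x,\nabla\zeta)$ and $p_\theta=\nabla\zeta-\theta te$. Then $t=\tau(z_\theta,p_\theta)$. Let $\zeta_j=\zeta+\varphi_j$, with $\varphi_j$ from (a). By (ii),

$$\begin{aligned}\nabla\zeta_j&=p_\theta+\chi_jte+o(1)&&\text{in }L_2,\\ A(z_j,\nabla\zeta_j,u_j)&=A^\theta(x,\nabla\zeta)+(\chi_j-\theta)\Delta A(z_\theta,p_\theta)+o(1)&&\text{in }L_2,\\ a(z_j,u_j)&=a(z_\theta,u)+\chi_j\Delta a(z_\theta)+o(1)&&\text{in }L_s.\end{aligned}$$

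By (b) and the compact embedding $L_s\subset W_2^{-1}$, it follows that $\operatorname{div}A(z_j,\nabla\zeta_j,u_j)+a(z_j,u_j)\to0$ in $W^{-1}_2$. Subtract the equation for $z_j$ and test with $\zeta_j-z_j$. Strong monotonicity gives $\|\nabla(\zeta_j-z_j)\|_2\to0$. Hence $\zeta=z_\theta$, which proves (4.6) and the bound for $p_\theta$.

Finally, by (iii),

$$F(z_j,\nabla z_j,u_j)=F(z_\theta,p_\theta,u)+\chi_j\Delta F(z_\theta,p_\theta)+o(1)\quad\text{in }L_1.$$

Integration gives the last assertion. ■

From now on $z=z[u]$ and $p=\nabla z$, and $\tau,\Delta A,\Delta a,\Delta F$ without arguments are evaluated at $(z,p)$. Put

$$f_{\mathsf n}=\Delta A-\tau A_pe,\qquad g_{\mathsf n}=\Delta a,\qquad h_{\mathsf n}=\Delta F-\tau F_p\cdot e,$$

and define the first variations of the state and the cost by

$$w_{\mathsf n}=w[f_{\mathsf n},g_{\mathsf n}],\qquad J_{\mathsf n}=\int_\Omega(F_zw_{\mathsf n}+F_p\cdot\nabla w_{\mathsf n}+h_{\mathsf n})\,dx.$$

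By (4.5) and (3.3), $\|w_{\mathsf n}\|_V+|J_{\mathsf n}|\le C$.

LEMMA 4.2 *There is a bounded function $\omega\ge0$ on $(0,1)$, independent of $u$ and $\mathsf n$, such that $\omega(\theta)\to0$ as $\theta\to0$ and*

$$|I_\theta-I_0(u)-\theta J_{\mathsf n}|+\max_X|G(\cdot,z_\theta)-G(\cdot,z)-\theta G_zw_{\mathsf n}|\le\theta\omega(\theta).\tag{4.7}$$

*Under (v), $\omega(\theta)\le C\theta^{\eta(r/2-1)}$. If in addition $A$ is affine in $p$, then $\omega(\theta)\le C\theta$.*

Proof. Put $y=z_\theta-z$, $d=p_\theta-p$, $\tau_\theta=\tau(z_\theta,p_\theta)$ and $D=|d|+(1+|p|)|y|$. Then $d=\nabla y-\theta\tau_\theta e$.

By (4.5) and (4.6),

$$\operatorname{div}[A(z_\theta,\nabla z_\theta,u)+f]+a(z_\theta,u)+g=0,\qquad|f|\le C\theta(1+|p_\theta|),\quad|g|\le C\theta k.$$

So $y$ solves (3.2), with $B,b,-c$ equal to mean values of $A_p,A_z,a_z$. Estimate (3.3) gives

$$|y|^{(0)}+\|\nabla y\|_*+\|D\|_*\le C\theta.\tag{4.8}$$

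Introduce the Taylor remainder

$$\rho_A=A(z+y,p+d,u)-A(z,p,u)-A_zy-A_pd,$$

and define $\rho_a,\rho_F,\rho_G$ likewise. By (ii), $|\rho_A|\le CD$, so $\|\rho_A\|_*\le C\theta$. Subtracting (2.1) from (4.6), and $I_0(u)$ from $I_\theta$, we obtain

$$\tilde y\equiv y-\theta w_{\mathsf n}=w[\rho_A+\theta Q_A,\ \rho_a+\theta Q_a],$$
$$I_\theta-I_0(u)-\theta J_{\mathsf n}=\int_\Omega(F_z\tilde y+F_p\cdot\nabla\tilde y+\rho_F+\theta Q_F)\,dx,$$

where

$$\begin{aligned}Q_A&=\Delta A(z_\theta,p_\theta)-\Delta A-(\tau_\theta-\tau)A_pe,\\ Q_a&=\Delta a(z_\theta)-\Delta a,\\ Q_F&=\Delta F(z_\theta,p_\theta)-\Delta F-(\tau_\theta-\tau)F_p\cdot e.\end{aligned}$$

By (ii), (iii) and (4.5),

$$|Q_A|\le CD,\qquad|Q_a|\le Ck|y|,\qquad|Q_F|\le C(k_0+|p|^2)|y|+C(1+|p|+D)D.$$

Hence $\|Q_A\|_*+\|Q_a\|_s+\|Q_F\|_1\le C\theta$. By (3.3) and (3.4), the left-hand side of (4.7) is at most

$$C\big(\theta^2+\|\rho_A\|_2^\eta\|\rho_A\|_*^{1-\eta}+\|\rho_a\|_s+\|\rho_F\|_1+\max_X|\rho_G|\big).\tag{4.9}$$

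Define $\omega(\theta)$ as the supremum of (4.9) divided by $\theta$, taken over all $u$, $\mathsf n$ and all choices in Lemma 4.1.

For each of $\Psi=A_z,A_p,a_z,F_z,F_p$ let

$$O_\Psi(x)=\max_{0\le t\le1}|\Psi(z+ty,p+td,u)-\Psi(z,p,u)|.$$

By (4.8) and Hölder's inequality,

$$\|\rho_A\|_2\le C\theta\big(\|O_{A_z}\|_2+\|O_{A_p}\|_{2r/(r-2)}\big),$$
$$\|\rho_a\|_s\le C\theta\|O_{a_z}\|_s,\qquad\|\rho_F\|_1\le C\theta\big(\|O_{F_z}\|_1+\|O_{F_p}\|_2\big).$$

We also have

$$O_{A_p}\le C,\qquad O_{a_z}\le Ck,\qquad O_{A_z}+O_{F_p}\le C(1+|p|+|d|),\qquad O_{F_z}\le C(k_0+|p|^2+|d|^2).$$

In particular, $\omega$ is bounded.

Consider any sequence of triples $(u,\mathsf n,\theta)$ with $\theta\to0$. The functions $z$ are uniformly bounded, the functions $p$ are bounded in $L_r$, and $(y,d)\to0$ in measure. By (i) and compactness of $U$, the modulus of continuity of $\Psi(x,\cdot)$ on any bounded set tends to zero for a.e. $x$, hence in measure. It follows that $O_\Psi\to0$ in measure. Since $r>2$, the bounds above give the equi-integrability required by Vitali's theorem, so the five norms of the $O_\Psi$ tend to zero. Also $\max_X|\rho_G|=o(\theta)$ by uniform continuity of $G_z$ on compact sets. Thus (4.9) is $o(\theta)$ along every such sequence, which means that $\omega(\theta)\to0$.

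Now assume (v). Taylor's formula and (4.8) give

$$\|\rho_a\|_s+\|\rho_F\|_1+\max_X|\rho_G|\le C\theta^2.$$

Put $\rho'=A(z,p+d,u)-A(z,p,u)-A_pd$. The bounds on $A_{zz}$ and $A_{zp}$ give $|\rho_A-\rho'|\le C|y|D$, so $\|\rho_A-\rho'\|_*\le C\theta^2$.

If $A$ is affine in $p$, then $\rho'=0$ and (4.9) is $O(\theta^2)$. In general $|\rho'|\le C\min\{|d|,|d|^2\}\le C|d|^{r/2}$. Hence $\|\rho_A\|_2\le C\theta^{r/2}$, and (4.9) is $O(\theta^{1+\eta(r/2-1)})$. ■

LEMMA 4.3 *The closure $\mathcal K$ of $\{(J_{\mathsf n},w_{\mathsf n}):\mathsf n\in\mathsf N\}$ in $\mathbb R\times C(\overline\Omega)$ is convex and compact. For every multiplier,*

$$\mathcal R(u;\mu_0,\lambda)=-\min_{(J,w)\in\mathcal K}\Big(\mu_0J+\int_XG_zw\,d\lambda\Big).\tag{4.10}$$

Proof. Compactness follows from the bound in $\mathbb R\times V$. For convexity we use the usual chattering argument. Take two variations, and sets $E_j$ with $\mathbf 1_{E_j}\to1/2$ weakly\*. Use the first variation on $E_j$ and the second elsewhere. The resulting triples $(f,g,h)$ converge weakly in $L_2\times L_s\times L_1$ to the mean of the two original triples. A subsequence of the solutions of (3.5) converges uniformly and weakly in $W_2^1$. By uniqueness, its limit is the mean of the two original solutions. The numbers $J$ then converge to their mean as well. So the closed set $\mathcal K$ is midpoint convex, hence convex.

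By definition, $\mathcal E(x,v(x),e(x))=\psi g_{\mathsf n}-\nabla\psi\cdot f_{\mathsf n}-\mu_0h_{\mathsf n}$. Thus (3.6) gives

$$\int_\Omega\mathcal E(x,v(x),e(x))\,dx=-\mu_0J_{\mathsf n}-\int_XG_zw_{\mathsf n}\,d\lambda.$$

Let $(v_i,e_i)$ be a dense sequence in the product of $U$ and the unit sphere. For each $l$, the function $\max_{i\le l}\mathcal E(x,v_i,e_i)$ is realized by a variation in $\mathsf N$. Monotone convergence as $l\to\infty$ gives (4.10). ■

By (4.10), $\mathcal R$ is positively homogeneous in the multiplier, and

$$|\mathcal R(u;\mu_0,\lambda)-\mathcal R(u;\mu_0',\lambda')|\le C(|\mu_0-\mu_0'|+|\lambda-\lambda'|).\tag{4.11}$$

For a real number $\bar\beta$ introduce the Lagrange function

$$L(u;\mu_0,\lambda)=\mu_0(I_0(u)-\bar\beta)+\int_X\Gamma_q[u]\,d\lambda.$$

LEMMA 4.4 *Let $\Lambda$ be a nonempty convex weakly\* compact set of multipliers with $\mu_0+|\lambda|\le K$. Put $L_*=\inf_{u'\in\mathcal D}\max_\Lambda L(u';\cdot)$. For every $u\in\mathcal D$ and $\theta\in(0,1)$ there is $(\mu_0,\lambda)\in\Lambda$ such that*

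$$\theta\,\mathcal R(u;\mu_0,\lambda)\le L(u;\mu_0,\lambda)-L_*+K\theta\omega(\theta).$$

Proof. The controls of Lemma 4.1 satisfy $\max_\Lambda L(u_j;\cdot)\ge L_*$. Let $j\to\infty$ and use (4.7). We get

$$\max_\Lambda\Big\{L(u;\mu_0,\lambda)+\theta\Big(\mu_0J+\int_XG_zw\,d\lambda\Big)\Big\}\ge L_*-K\theta\omega(\theta)$$

for $(J,w)=(J_{\mathsf n},w_{\mathsf n})$, and by continuity for all $(J,w)\in\mathcal K$. The expression in braces is affine and continuous separately on the compact convex sets $\Lambda$ and $\mathcal K$. By the minimax theorem (Sion, 1958), $\min_{\mathcal K}$ and $\max_\Lambda$ may be interchanged. It remains to apply (4.10). ■

We can now finish the proof of the theorem. Let $u$ be $\epsilon$-optimal, and put

$$\Gamma=\Gamma_q[u],\qquad\theta=\sqrt\epsilon,\qquad\gamma_0=\theta+\omega(\theta),\qquad\bar\beta=I_0(u)-\epsilon\le\beta_0(q).$$

Let $\Lambda$ consist of all multipliers with $\mu_0+|\lambda|=1$. For any $u'\in\mathcal D$,

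$$\max_\Lambda L(u';\cdot)=\max\Big\{I_0(u')-\bar\beta,\ \max_X\Gamma_q[u']\Big\}\ge0,$$

since either $u'$ violates the constraint or $I_0(u')\ge\beta_0(q)$. Also $L(u;\mu_0,\lambda)=\epsilon-\int_X(\epsilon-\Gamma)\,d\lambda$ on $\Lambda$. Lemma 4.4 therefore gives a normalized multiplier with

$$\theta\,\mathcal R(u;\mu_0,\lambda)+\int_X(\epsilon-\Gamma)\,d\lambda\le\theta\gamma_0.\tag{4.12}$$

Since $\mathcal R\ge0$ and $\Gamma\le\epsilon$, this implies

$$\mathcal R\le\gamma_0,\qquad\int_X|\Gamma|\,d\lambda\le2\theta\gamma_0,\qquad\lambda\{\Gamma<-\theta\}\le\gamma_0.$$

Suppose $\gamma_0\le1/2$. Restrict $\lambda$ to the closed set $\{\Gamma\ge-\theta\}$, on which $|\Gamma|\le\theta$. By (4.11) this changes $\mathcal R$ by at most $C\gamma_0$. Normalizing again multiplies the pair by at most $2$. If $\gamma_0>1/2$, take the pair $(1,0)$, for which $\mathcal R\le C$.

In both cases (4.3) and (4.4) hold with $\gamma(\epsilon)=C(\sqrt\epsilon+\omega(\sqrt\epsilon))$. The rates follow from Lemma 4.2, with $\kappa=\eta(r-2)/4$ in the general case. ■

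Proof of Corollary 4.1. The first assertion is immediate. Pass to a subsequence along which $z[u^i]\to\bar z$ uniformly and $(\mu^i_0,\lambda^i)\to(\mu_0,\lambda)$ weakly\*. The normalization is preserved, since $X$ is compact and the measures are nonnegative. From (4.3) we get $\int_X|G(\cdot,\bar z)-q|\,d\lambda=0$.

As $u$ and $\mathsf n$ vary, the pairs $(J_{\mathsf n},G_z(\cdot,z[u])w_{\mathsf n})$ stay in one compact subset of $\mathbb R\times C(X)$. Weak\* convergence of the multipliers is uniform on that subset. So (4.10) gives $\mathcal R(u^i;\mu_0,\lambda)-\mathcal R(u^i;\mu_0^i,\lambda^i)\to0$. For an optimal control, use a constant sequence. ■

## 5. Regularity, normality, Lipschitz continuity of the value function

In this section (i)–(iv) are assumed. For semilinear equations with an uncontrolled principal part, qualitative results of the following kind are due to Sumin (2000), Section 7. Stability conditions such as (5.1) were used for optimal controls by Bonnans and Casas (1995).

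Put $\pi_q(u)=\max\{0,\max_X\Gamma_q[u]\}$, and let $\Lambda_K$ be the set of multipliers $(1,\lambda)$ with $|\lambda|\le K$. Then

$$\max_{\Lambda_K}L(u;\cdot)=I_0(u)-\bar\beta+K\pi_q(u).$$

THEOREM 5.1 *Suppose that $\beta(q)<\infty$ and, for some $K\ge0$,*

$$\beta(q+t)\ge\beta(q)-Kt\quad\text{for all constants }t\ge0.\tag{5.1}$$

*If $\epsilon\in(0,1)$, $u\in\mathcal D_q^\epsilon$ and $I_0(u)\le\beta(q)+\epsilon$, then some $(1,\lambda)\in\Lambda_K$ satisfies (4.3), (4.4) with $\gamma$ replaced by $C(1+K)\gamma$.*

*For any $q_0\in C(X)$, condition (5.1) holds with some $K$ at $q=q_0+t$ for almost every $t\in\mathbb R$ such that $\beta(q_0+t)<\infty$.*

Proof. Take $\bar\beta=\beta(q)$ and $\Lambda=\Lambda_K$. Every control $u'$ satisfies

$$I_0(u')\ge\beta(q+\pi_q(u'))\ge\beta(q)-K\pi_q(u'),$$

so $L_*\ge0$. Also $L(u;1,\lambda)\le(1+K)\epsilon-\int_X(\epsilon-\Gamma_q[u])\,d\lambda$. Lemma 4.4 gives (4.12) with right-hand side $(1+K)\theta\gamma_0$. Restrict $\lambda$ as before, without normalizing.

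For the last assertion, the function $t\mapsto\beta(q_0+t)$ is monotone, and it is bounded on the half-line where it is finite. Hence it is differentiable almost everywhere on that half-line. At each point of differentiability, boundedness gives (5.1) with some $K$. ■

DEFINITION 5.1 *A sequence of controls $u^i$ with normalized multipliers $(\mu_0^i,\lambda^i)$ is stationary in Problem $(P_q)$ if*

$$\pi_q(u^i)\to0,\qquad\int_X\Gamma_q[u^i]\,d\lambda^i\to0,\qquad\mathcal R(u^i;\mu_0^i,\lambda^i)\to0.$$

*The problem is normal if $\liminf_i\mu_0^i>0$ for every stationary sequence.*

THEOREM 5.2 *If $\beta(q)<\infty$ and Problem $(P_q)$ is normal, then $\beta$ is finite and Lipschitz continuous in a neighborhood of $q$ in $C(X)$.*

Proof. The function $\beta^K(q')=\inf_{\mathcal D}(I_0+K\pi_{q'})$ is finite and $K$-Lipschitz, and $\beta^K\le\beta$. It suffices to find an integer $K\ge1$ for which $\beta^K=\beta$ on the ball of radius $1/K$ about $q$. Suppose instead that each such ball contains a point $q_K$ with $\beta^K(q_K)<\beta(q_K)$.

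Fix $K$. Let $u^j$ attain the infimum defining $\beta^K(q_K)$ up to $\epsilon_j$, where $0<\epsilon_j\to0$. We may assume that $\pi_j\equiv\pi_{q_K}(u^j)\to\pi$. Then $\pi>0$, since otherwise $\beta(q_K)\le\beta^K(q_K)$. Moreover,

$$K\pi\le\beta(q)+1+\sup_{\mathcal D}|I_0|\le C.$$

Lemma 4.4 with $\Lambda_K$ and $\theta_j=\sqrt{\epsilon_j}$ gives measures $\lambda^j$ such that

$$\theta_j\mathcal R(u^j;1,\lambda^j)+\Big(K\pi_j-\int_X\Gamma_{q_K}[u^j]\,d\lambda^j\Big)\le\epsilon_j+(1+K)\theta_j\omega(\theta_j).$$

Both terms on the left are nonnegative. Hence $\mathcal R(u^j;1,\lambda^j)\to0$ and $\int_X\Gamma_{q_K}[u^j]\,d\lambda^j\to K\pi$. Since $\pi>0$, it follows that $|\lambda^j|\to K$.

For each $K$ choose a sufficiently large $j$, and divide $(1,\lambda^j)$ by $1+|\lambda^j|$. For the resulting control and multiplier, $\mu_0$ and the three quantities in Definition 5.1 are all $O(1/K)$. Letting $K\to\infty$ contradicts normality. ■

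## 6. Illustrative examples

In both examples $\Omega$ is the unit ball in $\mathbb R^n$, $n\ge2$, and $U=[-1,1]$. Conditions (i)–(v) hold in both.

EXAMPLE 6.1 *The exponent $1/2$ is optimal.* Consider

$$\int_\Omega z^2\,dx\to\inf,\qquad\operatorname{div}\nabla z+u=0,\quad z|_S=0,\qquad z\le1\ \text{ on }\overline\Omega.$$

This problem belongs to the class of Sumin (2000), and $\beta=\beta_0=0$. Put $\zeta=(1-|x|^2)/(2n)$. The constant control $u\equiv t\in(0,1)$ has state $t\zeta$, and it is $\epsilon$-optimal with $\epsilon=t^2\|\zeta\|_2^2$.

Since $\Gamma_q[u]\le-3/4$, condition (4.3) forces $(\mu_0,\lambda)=(1,0)$ for small $t$. The variation $v\equiv-1$ gives $w_{\mathsf n}=-(1+t)\zeta$. By (4.10),

$$\mathcal R(u;1,0)\ge2t(1+t)\|\zeta\|_2^2\ge2\|\zeta\|_2\sqrt\epsilon.$$

EXAMPLE 6.2 *For nonlinear fluxes there is no universal exponent.* Fix $\delta\in(0,1)$. Let $\mathcal G$ be the positive Green function of the Laplacian in $\Omega$ with pole at $0$, so that $\nabla\mathcal G=-c_n|x|^{-n}x$. Put $\phi(p)=\sqrt{1+|p|^2}-1$ and $k(x)=|x|^{\delta-2}$, and take

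$$A=p+\frac{\phi(p)}2\,\frac{x}{|x|},\qquad a=ku,\qquad F=-k\mathcal Gu,$$

with the constraint $z(0)\le0$. Here $\nu=1/2$, $\mu=3/2$, $k\in L_s$ for some $s>n/2$, and $k\mathcal G\in L_1$.

Lemma 3.4 for the Laplacian shows that the solution of $\operatorname{div}(\nabla w+f)+g=0$ satisfies $w(0)=\int_\Omega(g\mathcal G-f\cdot\nabla\mathcal G)\,dx$. Consequently

$$I_0(u)=-z[u](0)+\frac12\int_\Omega\phi(\nabla z[u])|\nabla\mathcal G|\,dx,$$

and $\beta=\beta_0=0$. Identify $\lambda$ with its mass at $0$. Applying the same representation to (3.5) and using (4.10), we get

$$\mathcal R(u;\mu_0,\lambda)\ge(\mu_0-\lambda)w(0)-\frac{\mu_0}2\int_\Omega\phi'(\nabla z[u])\cdot\nabla w\,|\nabla\mathcal G|\,dx\tag{6.1}$$

for every $w\in V$ such that $v=u-k^{-1}\operatorname{div}(A_p\nabla w)$ belongs to $\mathcal D$.

Choose a nonzero $\zeta\in C_0^\infty(\{1/2<|x|<1\})$, and for small $\rho$ put

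$$z_\rho(x)=\rho\zeta(x/\rho),\qquad u_\rho=-k^{-1}\operatorname{div}A(x,\nabla z_\rho).$$

Then $|u_\rho|\le C\rho^{1-\delta}\le1/2$, $z[u_\rho]=z_\rho$ and $z_\rho(0)=0$. By scaling, $\epsilon\equiv I_0(u_\rho)=c_1\rho$ with $c_1>0$. So $u_\rho$ is feasible and $\epsilon$-optimal. Let $(\mu_0,\lambda)$ be any normalized multiplier.

Suppose $\mu_0\ge1/4$. Take $w=-c\rho^{\delta-1}z_\rho$. For a small $c>0$ independent of $\rho$ we have $|v-u_\rho|\le1/2$. Since $\phi'(p)\cdot p\ge\phi(p)$, inequality (6.1) gives $\mathcal R\ge c\rho^{\delta-1}\epsilon/4$.

Suppose $\mu_0<1/4$. Take $w=-c\zeta_0$, where $\zeta_0\in C_0^\infty(\Omega)$ equals $1$ for $|x|\le1/2$. For $\rho<1/2$ the gradients of $w$ and $z_\rho$ have disjoint supports. Again $v\in\mathcal D$ for small fixed $c$, and (6.1) gives $\mathcal R\ge c/2$.

Thus for all small $\rho$ and every normalized multiplier,

$$\mathcal R(u_\rho;\mu_0,\lambda)\ge c_2\,\epsilon^{\delta},\qquad c_2>0.$$

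Since $\delta\in(0,1)$ is arbitrary, in every dimension the exponent $\kappa$ of Theorem 4.1 must depend on the data. We do not claim that the particular value of $\kappa$ found in its proof is the best possible.
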